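# ROUTING NETS OF BOUNDED SIZE: CONSTANT ADDITIVE ROUNDING ERROR IN THE SQUARE LATTICE, POLYLOGARITHMIC ERROR IN PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

We study the rounding of fractional routings in undirected graphs, when each net has a bounded number of terminals and may use any tree. In the $n\times n$ lattice, we give a polynomial-time algorithm that makes such a routing integral while adding only a constant to the load of each edge. The minimum channel width can therefore be approximated within an additive constant. In any simple planar graph with $N$ vertices, we obtain additive error $O(\log^6 N)$. Neither bound depends on the loads or on the number of nets.

## 1. General Outline

How much capacity must be added to a network before a fractional routing can be made integral? A *net* in an undirected graph is a set of vertices, called its terminals; a *pair* is a net with two terminals. A *fractional routing* assigns to each net a probability distribution on the trees that contain its terminals. The *load* $f(e)$ is the expected number of trees containing the edge $e$, and the *width* is the largest load. A routing is *integral* if each net uses a single tree.

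Earlier answers are of two kinds. Those of the first kind apply to all graphs, and their error grows with the instance. In the $n\times n$ lattice $L_n$, Raghavan and Thompson [16] round width $W\ge\log n$ to $W+O(\sqrt{W\log n})$. In the gate-arrays that motivate them, this error is a power of $n$. Karp *et al.* [9] obtain an error of the order of the largest number of edges in a tree, and Theorem 1.1 below reduces this to its square root.

Answers of the second kind use planarity. There are multiplicative guarantees for pairs in the lattice [11], [15], in series-parallel and $k$-outerplanar graphs [5], and for strongly uncrossed flows [4]. An additive constant is known when the terminals are specially placed, for instance on one face [14]. For arbitrarily placed terminals, even for pairs in $L_n$, we know of no published additive bound independent of both $W$ and $n$.

For nets of at most $t$ terminals, we round any fractional routing to an integral one with load

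- $f(e)+O(\sqrt t\,\log^5 t)$ in $L_n$, which is $f(e)+O(1)$ for fixed $t$;
- $f(e)+O(t\log^6N)$ in a simple planar graph with $N$ vertices.

The trees produced need not occur in the fractional routing. We make no claim for the version of the problem in which each net must choose from a prescribed list.

Our technique, which we call *pinning*, has three steps:

(1) Cut each tree of the fractional routing into a few paths.

(2) Select one tree for each net, and retain only the ends of its paths.

(3) Find a new fractional routing for these pairs of ends.

The selected trees may overload some edges badly. In the plane, however, they can be selected so that step (3) needs almost no extra capacity. We repeat these steps until the remaining problems are easy.

The selection relies on the recent proof of the Komlós conjecture.

**Theorem 1.1.** (Guo, Fang and Lu [7], [8]). *Given vectors $v_1,\dots,v_k$ of Euclidean norm at most one, signs with $\|\sum\pm v_i\|_\infty=O(1)$ can be found in deterministic polynomial time.*

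We use the following consequence, obtained by the method of [13].

**Corollary 1.2.** *Suppose each net has a probability distribution on a list of options, and each option has a profit and a vector of Euclidean norm $O(1)$. We can select one option per net so that the sum of the vectors differs from its expectation by $O(1)$ in every coordinate, and the total profit is at least its expectation.*

**Proof.** Let $2^b$ exceed the total number of options. Round all probabilities down to multiples of $2^{-b}$, and give each net's remainder to its most profitable option. The expected vector changes by $O(1)$.

For $k=b,\dots,1$, each net has an even number of probabilities that are odd multiples of $2^{-k}$. Match these options within each net, and apply Theorem 1.1 to the differences of matched vectors. Transfer probability $2^{-k}$ between matched options as the signs direct, reversing all signs if profit would otherwise be lost. Each coordinate changes by $O(2^{-k})$. ∎

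We also need linear programming duality in the following form [17, Chapter 70].

**Theorem 1.3.** *Pairs $(u_i,v_i)$ have a fractional routing with load at most $c$ if and only if $\sum_i d_\ell(u_i,v_i)\le\sum_e c(e)\ell(e)$ for all nonnegative edge lengths $\ell$, where $d_\ell$ denotes distance.*

**Remark.** *All implied constants are absolute. Routings are given as explicit lists with rational weights. Time is counted as in [8], with real arithmetic at unit cost. To keep the data of our polynomially many linear programs short, we round their capacities up to multiples of a small inverse polynomial. This adds at most one to any load in total, and we do not mention it again.*

Section 2 develops pinning. Section 3 applies it to the lattice, and section 4 to planar graphs. Section 5 treats capacities that may not be exceeded. Section 6 discusses the limits of the results.

## 2. Pinning

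A *map* of graphs sends vertices to vertices and edges to edges, preserving incidence. Edge lengths are pulled back along maps. A *frame* $\tau$ over a graph $G$ consists of

- a connected plane graph $D$ with a map to $G$;
- a *rim*, which is either a single vertex of $D$ or a cycle bounding a face of $D$;
- a connected subgraph $\Gamma$ of $D$ containing the rim.

A *leg* of $\tau$ is a path in $D$ from a vertex of $\Gamma$ to a vertex of the rim. It may wander far from $\Gamma$.

List the rim vertices $b_1,b_2,\dots$ in cyclic order, and the vertices $u_1,\dots,u_k$ of $\Gamma$ in depth-first order. Put $\nu_\tau=1+\log k$. The *signature* of a leg from $u_i$ to $b_j$ is a 0–1 vector with one coordinate for each product $I\times J$ of dyadic subintervals of $\{1,\dots,2^{\lceil\log_2k\rceil}\}$. This coordinate is one when $(i,j)\in I\times J$. A signature has $O(\nu_\tau^2)$ ones.

The next lemma combines the Monge-type property of planar distances, familiar from [10] and [1], with the dyadic rectangles of [3].

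**Lemma 2.1.** *Let $\ell$ be nonnegative edge lengths, and let $d(\gamma)$ be the distance in $D$ between the ends of a leg $\gamma$. If real numbers $z_\gamma$ satisfy $\|\sum z_\gamma\,\mathrm{signature}(\gamma)\|_\infty\le\eta$, then*

$$\Big|\sum z_\gamma d(\gamma)\Big|=O\big(\eta\,\nu_\tau^2\,\ell(\Gamma)\big). \tag{2.1}$$

**Proof.** Put $M_{ij}=d(u_i,b_j)$ and $M_{0j}=M_{i0}=0$, and let

$$\delta_{ij}=M_{ij}-M_{i-1,j}-M_{i,j-1}+M_{i-1,j-1}.$$

The triangle inequality gives $\sum_j|\delta_{1j}|\le2\ell(\Gamma)$.

Fix $i>1$. The function $\varphi(x)=d(u_i,x)-d(u_{i-1},x)$ is at most $d_i=d(u_{i-1},u_i)$ in absolute value. If $y$ lies on a shortest path from $u_i$ to $x$, then $\varphi(y)\le\varphi(x)$. If it lies on a shortest path from $u_{i-1}$ to $x$, then $\varphi(y)\ge\varphi(x)$. Hence, for every threshold $\xi$, each of the sets $\{\varphi\le\xi\}$ and $\{\varphi>\xi\}$ is connected or empty.

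Two disjoint connected sets cannot interleave around a face. The sequence $\varphi(b_j)$ therefore crosses each threshold at most twice, and its total variation is at most $4d_i$. Thus $\sum_j|\delta_{ij}|\le5d_i$. The depth-first order gives $\sum d_i\le2\ell(\Gamma)$, so $\sum_{i,j}|\delta_{ij}|\le12\ell(\Gamma)$.

Finally, $\sum z_\gamma d(\gamma)=\sum\delta_{ij}Z_{ij}$, where $Z_{ij}$ is the sum of $z_\gamma$ over the legs from $u_{i'}$ to $b_{j'}$ with $i'\ge i$ and $j'\ge j$. This quadrant is a disjoint union of $O(\nu_\tau^2)$ dyadic rectangles, so $|Z_{ij}|=O(\eta\nu_\tau^2)$. ∎

We now define pinning precisely. Suppose each tree in use is cut into at most $p$ edge-disjoint paths, called *pieces*, so that any paths with the same ends would again connect the net. Pieces without edges are ignored. Each piece is assigned to a *pool*. A pool has a *region*, a connected graph in which its pieces lie. The region is a subgraph of the given graph, or more generally has a map to it.

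To *pin*, we select one tree per net and replace the net by the pairs of ends of that tree's pieces. We then route the pairs of each pool fractionally in its region. An integral routing of the new pairs yields one of the old nets with no larger load.

A pool has *surcharge* $g$ if its new load at each edge $e$ exceeds by at most $g(e)$ the load that its pieces placed on $e$ before the selection.

**Theorem 2.2.** *Suppose each piece is cut, possibly at random, into images of legs of frames over its region. Regard frames of different pools as different, and give each frame a number $\eta_\tau>0$. Associate with each tree a vector having one block per frame: the expected sum of the signatures of its legs in $\tau$, divided by $\eta_\tau$.*

*If these vectors have Euclidean norm $O(1)$, we can pin so that each pool has surcharge*

$$O\Big(\sum_\tau\eta_\tau\,\nu_\tau^2\,\mu_\tau(e)\Big). \tag{2.2}$$

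*The sum is over the frames of the pool, and $\mu_\tau(e)$ counts the edges of $\Gamma_\tau$ mapped to $e$.*

**Proof.** Select the trees by Corollary 1.2. Fix a pool, with old load $f$, and fix lengths $\ell$ on its region. For a piece $P$, let $\psi(P)$ be the expected sum of $d(\gamma)$ over its legs. Then

$$d_\ell(\text{ends of }P)\le\psi(P)\le\ell(P).$$

By Lemma 2.1, the sum of $\psi$ over the selected pieces exceeds its expectation under the old routing by at most $\sum_\tau O(\eta_\tau\nu_\tau^2\ell(\Gamma_\tau))$. That expectation is at most $\sum_e f(e)\ell(e)$. Since $\ell$ is arbitrary, Theorem 1.3 gives the required routing, and linear programming finds it. ∎

## 3. Global Routing in Gate-Arrays

We work in the infinite lattice $\mathbb Z^2$, with geometric distances measured in the maximum norm. A *line* is a row or a column.

Repeated reflection in the sides of a square $B$ of side $s$ defines a *folding* map $\mathbb Z^2\to B$. It fixes $B$ and does not increase distances. Let $B^+$ be the square of points within distance $100s$ of $B$. The *copies* of an edge $e$ of $B$ are the $O(1)$ edges of $B^+$ folded onto $e$.

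*Pinning in squares:* Fix an integer $a$, and powers of two $1=q_0\le q_1\le\cdots$ with $q_{m+1}\le4q_m$. Consider a pool whose region is a square of side $s$. For $m\ge0$ with $4^m\le s$, call an edge *exposed at level $m$* if some copy of it satisfies both of the following conditions:

(i) It is within distance $100\cdot4^m$ of an end of a piece of the pool.

(ii) It lies on a line whose coordinate is congruent modulo $4^m$ to one of $a,a+1,\dots,a+q_{m+1}-1$.

**Lemma 3.1.** *If all regions are squares, we can pin so that the surcharge of each pool at $e$ is $O(\sum\varepsilon_m)$, where the sum is over the levels at which $e$ is exposed and*

$$\varepsilon_m=(m+1)^4\left(\frac{p\,\min(p,4^m)}{q_m}\right)^{1/2}. \tag{3.1}$$

The proof uses randomly shifted dissections, as in [2]. Averaging over $q$ shifts spreads the cost over $q$ times as many lines, while Theorem 1.1 charges only a factor $\sqrt q$ for the extra constraints.

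**Proof.** Choose $\theta$ uniformly in $[0,1)$. The *$m$-lines* are the lines with coordinate congruent to $a+\lfloor\theta q_m\rfloor$ modulo $4^m$. Let $Q_m(v)$ be the closed square formed by the cell of these lines containing $v$ and its eight neighbours, with ties broken by a fixed rule. It contains every point within distance $4^m$ of $v$, and no point beyond distance $2\cdot4^m$. In particular, it lies in the interior of $Q_{m+1}(v)$.

Consider a piece from $u$ to $v$. If $|u-v|<5$, the whole piece is a *short* leg. Otherwise let $M$ be largest with $5\cdot4^M\le|u-v|$, so that $Q_M(u)$ and $Q_M(v)$ are disjoint. Cut the piece at the following vertices:

- for $m\le M$, its first vertex $y_m$ in $Q_m(v)$;
- its last vertex $x_M$ in $Q_M(u)$ before $y_M$;
- for $m<M$, its last vertex $x_m$ in $Q_m(u)$ before $x_{m+1}$.

Each of these lies on the boundary of its square. The parts from $x_0$ to $u$ and from $y_0$ to $v$ are short legs. The part from $x_M$ to $y_M$ has *level* $M$. For $m<M$, the parts from $x_{m+1}$ to $x_m$ and from $y_{m+1}$ to $y_m$ have level $m$.

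A part of level $m$ starts on the boundary of a square $Q'$ and ends on the boundary of a square $Q$, whose interior it avoids. It is therefore a leg of the following frame. The graph $D$ is $B^+$ without the interior of $Q$, mapped to the region $B$ by folding. The rim is $\partial Q$. The graph $\Gamma$ consists of $\partial Q$, $\partial Q'$, and a shortest path between them along $m$-lines.

The value $\alpha=\lfloor\theta q_{m+1}\rfloor$ determines both the $m$-lines and the $(m+1)$-lines. We index this frame by $(m,\alpha,Q,Q')$ and put $\eta_\tau=\varepsilon_m/(m+1)^2$. Here $\nu_\tau=O(m+1)$, and every edge of $\Gamma$ satisfies (i) and (ii).

For fixed $\theta$, a tree has at most $2p$ legs of level $m$. Those in a single frame are edge-disjoint and end on $\partial Q$, so there are $O(\min(p,4^m))$ of them. Before division by $\eta_\tau$, the level-$m$ blocks thus have coordinate sum $O(p(m+1)^2)$ and largest coordinate $O(\min(p,4^m))$. The same bounds hold for their expectation conditional on $\alpha$.

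The $q_{m+1}$ values of $\alpha$ are equally likely and use disjoint blocks. The unconditional expectation therefore has squared norm

$$O\big(p\min(p,4^m)(m+1)^2/q_m\big).$$

After division by $\eta_\tau$ the squared norm is $O((m+1)^{-2})$, which is summable over $m$.

For a short leg we take $D=B^+$, its last vertex as the rim, a fixed shortest path between its ends as $\Gamma$, and $\eta_\tau=\sqrt p=\varepsilon_0$. A tree has at most $2p$ short legs, and at most four in any frame. They contribute $O(1)$ to the norm. Their contribution to (2.2) is $O(\varepsilon_0)$, and only at edges exposed at level $0$.

Finally, since $q_m\le4^m$, a given edge lies on an $m$-line or an $(m+1)$-line for at most five values of $\alpha$. For each value, it lies in $\Gamma$ for $O(1)$ choices of $Q,Q'$. Theorem 2.2 now gives the lemma. ∎

*Reduction to pairs:* Prune each tree until its leaves are terminals, and cut it at its terminals and branch vertices. This gives fewer than $2t$ pieces. Pin with one pool, whose region is $L_n$, and with $q_m=4^m$. The surcharge is

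$$O\Big(\sum_m(m+1)^4\sqrt t\,\min(1,\sqrt t\,2^{-m})\Big)=O(\sqrt t\,\log^5t). \tag{3.2}$$

From now on all nets are pairs, $p\le11$, and $q_m=2^{\lfloor m/10\rfloor}$. Thus

$$\varepsilon_m=O\big((m+1)^4\,2^{-m/20}\big). \tag{3.3}$$

One pinning costs $O(1)$ per edge. We need many, and must arrange that their costs fall in different places.

*Scales:* Let $\kappa$ be a large constant. Starting from $k_J=\lceil\log_2n\rceil$, put $k_{j-1}=\lfloor0.95k_j\rfloor$, and stop at the first term $k_0\le\kappa$. Let

$$r_j=2^{k_j},\qquad w_j=2^{\lfloor k_j/10\rfloor}.$$

For $j\ge1$ we have $2w_{j-1}\le w_j\le r_{j-1}/2$. A *$j$-box* is a square of side $5r_j$ with corners in $r_j\mathbb Z^2$. Each edge lies in $O(1)$ $j$-boxes, and any set within distance $2r_j$ of a point lies in some $j$-box.

For $j\ge1$, let $\Lambda_j$ be the union of the lines whose coordinate is an odd multiple of $w_j$. Put $\Lambda_0=\mathbb Z^2$. For $j<j'$, an odd multiple of $w_j$ and an odd multiple of $w_{j'}$ differ by at least $w_j$. Applying this to each coordinate gives:

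(3.4) *A point is within distance $R$ of $\Lambda_j$ for at most two indices $j\ge1$ with $w_j>2R$.*

A pair is *finished* once it has been assigned a single path permanently. Every other pair has a *rank* $j$ and is fractionally routed in a specified $j$-box. Initially all pairs have rank $J$ and share a box containing $L_n$. To *demote* a piece to rank $i$ is to put it in the pool of an $i$-box containing it. We maintain the following property:

(3.5) *When a pair receives rank $i$, with $1\le i<J$, both its ends lie in $\Lambda_i\cup\Lambda_{i+1}$.*

The algorithm has stages $j=J,\dots,1$. Stage $j$ treats each $j$-box $B$ separately. The pairs of rank $j$ assigned to $B$ are called *active*, and their *volume* is their load summed over all edges. Unless stated otherwise, the pieces that are not demoted in a pinning form one pool with region $B$ and stay active. The treatment of $B$ has three phases:

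(1) Moving the ends.

(2) Reducing the volume.

(3) Emptying the box.

*Moving the ends:* For $i=1,\dots,j$, pin as follows, with $a=0$. A path missing $\Lambda_i$ is demoted to rank $i-1$. Any other path is cut at its first and last vertices in $\Lambda_i$, and its two outer pieces are demoted to rank $i-1$.

Each demoted piece lies in a cell of side $2w_i\le r_{i-1}$ and has its ends in $\Lambda_{i-1}\cup\Lambda_i$. After this phase, all active ends lie in $\Lambda_j$.

*Reducing the volume:* Put

$$r=r_j,\quad\lambda=r_{j-1}=\Theta(r^{0.95}),\quad w=w_j=\Theta(r^{0.1}),\quad K=\lceil r^{0.8}\rceil,\quad T=\lceil4K\ln r\rceil.$$

For large $\kappa$ we have $4Tw<\lambda$. For $1\le h\le2T$, let $a_h=(2h-1)w$, and let $A_h\subseteq\Lambda_j$ be the union of the lines with coordinate congruent to $a_h$ modulo $\lambda$. Phase 2 consists of steps $h=1,\dots,T$, and phase 3 of steps $h=T+1,\dots,2T$. Pinnings in step $h$ use $a=a_h$, and all demotions are to rank $j-1$. All ends remain in $\Lambda_j$, so (3.5) is preserved.

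The interior vertices of a path that lie in $A_h$ divide it into *segments*, each contained in a cell of side $\lambda$. Call the path *tame* if it has at most $K$ segments. We use three operations.

- To *trim* a tame path, demote its first, last and longest segments. At most two pieces remain. Their ends lie in $A_h$, and they contain at most a fraction $1-1/K$ of the edges.
- To *purify* a routing in $B$, pass to a basic solution of the equations that fix the total weight of each pair and the load of each edge. Finish the pairs that now use one path. The others use $O(r^2)$ paths in all.
- To *choose hubs* for a purified routing, greedily find a subset of $A_h\cap B$ that meets every $K$ consecutive $A_h$-vertices of every path in use. There are $O(r^4)$ such sets of size $K$ among $O(r^2/\lambda)$ vertices. Hence $O(r^2\log r/(\lambda K))=O(r^{1/4}\log r)$ hubs suffice. A subpath with no hub in its interior is tame.

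Step $h$ of phase 2 is as follows.

(a) Purify the active routing and choose hubs. Trim each path that has no hub. Cut every other path at its first and last hubs, trim the two outer parts, and put the middle part in a separate pool with region $B$. Pin.

(b) Purify the new routing of the middle pool. Choose hubs for it, and add the hubs from (a), obtaining a set $H$. Cutting at all hubs divides each path into tame *links*. For $u,v\in H$, let $\beta_{uv}$ be the total weight of links from $u$ to $v$, and let $\pi_{uv}$ be their normalized distribution.

Pass to a basic solution of the equations that fix the total weight of each pair and all the $\beta_{uv}$. In this solution, route every link from $u$ to $v$ according to the original $\pi_{uv}$. The loads are then unchanged. A pair with a single positive variable is replaced by the pairs of ends of its links. At most $|H|^2$ pairs are left over. They stay active, with their flows decomposed into simple paths and any cycles discarded.

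(c) Trim the paths of the pairs created from links in (b), and pin these pairs.

After step $h$, all active ends lie in $A_h$.

*Emptying the box:* In step $h$ of phase 3, consider a path starting at $u$. Let $y$ be its first vertex that lies in $A_h$ and has distance at least $\lambda$ from $u$. If there is no such vertex, demote the whole path. Otherwise cut the path at $y$ and at its last vertex in $A_h$, and demote the outer pieces. Every demoted piece lies within distance $2\lambda$ of one of its ends, since segments have diameter at most $\lambda$.

Pin. Then, if some pair is still active, finish one such pair by a path along the lines of $A_h$ within $B$. These lines form a connected graph containing its ends.

**Lemma 3.2.** *Fix $B$, an edge $e$ and a level $m$. Over all pools and all pinnings of phases 2 and 3 for $B$, the edge $e$ is exposed at level $m$ only $O(1)$ times.*

**Proof.** The regions are $B$ and $(j-1)$-boxes. It therefore suffices to fix one region containing $e$ and one copy of $e$, and to count steps $h\ge2$. In such a step, all ends of pieces lie in $A_{h-1}\cup A_h$.

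Condition (i) forces $a_{h-1}$ or $a_h$ to lie within $O(4^m)$ of a coordinate of the copy, modulo $\lambda$. Since $a_{h-1}=a_h-2w$ and $0<a_h<\lambda$, this confines $a_h$ to $O(1)$ intervals of length $O(4^m)$. Within these, condition (ii) leaves $O(1)$ intervals of length

$$q_{m+1}\le2(5r)^{1/20}=O(w).$$

Each contains $O(1)$ of the numbers $a_h$. ∎

**Lemma 3.3.** *If $\kappa$ is large enough, no pair is active after phase 3.*

**Proof.** By Lemma 3.2 and (3.3), the surcharges of phases 2 and 3, summed over all pools and edges, total $O(r^2)$. The implied constants here do not depend on $\kappa$.

The pairs left over in (b) have volume at most $X=O(|H|^2r^2)=O(r^{2.5}\log^2r)$. All other volume that remains active has been trimmed in (a) or in (c). If $V_h$ is the volume after step $h$ and $S_h$ is the total surcharge of that step, it follows that

$$V_h\le(1-1/K)V_{h-1}+X/K+S_h\qquad(1\le h\le T). \tag{3.6}$$

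Here $V_0=O(r^4)$ is the volume after the first purification. Hence

$$V_T\le e^{-T/K}V_0+X+O(r^2)=O(r^{2.5}\log^2r).$$

In phase 3, let $N_h$ be the number of active pairs just after the pinning of step $h$. Each is accompanied by a newly demoted pair whose ends are at least $\lambda$ apart. The demoted pairs thus take away volume at least $\lambda N_h$, and so

$$\lambda\sum_hN_h\le V_T+O(r^2).$$

A pinning in this phase does not increase the number of active pairs, and each step finishes one if any remain. If a pair survived the phase, the left side would be at least $\lambda T^2/2=\Omega(r^{2.55})$. This is impossible for large $r$. ∎

After stage 1, purify the routing of each $0$-box, and give each of its $O(1)$ remaining pairs any one of its paths. Finally, fold the whole routing onto $L_n$.

**Theorem 3.4.** *Let nets of at most $t\ge2$ terminals in $L_n$ have a fractional routing with load $f$. The above procedure finds, in polynomial time, an integral routing whose load at every edge $e$ is at most*

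$$f(e)+O(\sqrt t\,\log^5t). \tag{3.7}$$

**Proof.** By (3.2), it suffices to show that the procedure for pairs adds $O(1)$ to each load.

Fix an edge $e$ of $\mathbb Z^2$ and a level $m$, and put $R=100\cdot4^m$. In each stage, only $O(1)$ boxes $B$ use regions containing $e$. In each pinning, only $O(1)$ pools have such regions. Since folding does not increase distances, $e$ can be exposed at level $m$ only if $e$ itself is within distance $R$ of an end of a piece.

In phases 2 and 3 of stage $j$, all ends lie in $\Lambda_j$. By (3.4) and the geometric growth of the $w_j$, only $O(m+1)$ stages can expose $e$ in these phases. By Lemma 3.2, each does so $O(1)$ times.

In pinning $i$ of phase 1 of stage $j$, the ends lie in $\Lambda_{i-1}\cup\Lambda_i$. This leaves $O(m+1)$ values of $i$. If $j<J$, then by (3.5) the ends are also within distance $2w_1+\dots+2w_i\le4w_i$ of $\Lambda_j\cup\Lambda_{j+1}$. Apply (3.4) with distance $R+4w_i$. Since $w_j\ge2^{j-i}w_i$, each $i$ leaves $O(m+1)$ values of $j\ge i$.

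By (3.3), the total surcharge at $e$ is therefore

$$O\Big(\sum_m(m+1)^2\varepsilon_m\Big)=O(1).$$

The line through $e$ is a line of $A_h$ for at most one stage and one $h$. Hence the paths laid along these lines in phase 3 add $O(1)$. The $0$-boxes also add $O(1)$, and no other operation increases a load.

Every box used, except the first, meets a box of higher rank that was used before it. So all paths lie within distance $O(\sum r_j)=O(n)$ of $L_n$. The final folding sends $O(1)$ of the edges in this area to each edge of $L_n$. As $f$ vanishes outside $L_n$, the error remains $O(1)$.

There are polynomially many pinnings, each with polynomially many relevant values of $\theta$. The number of pairs never exceeds the total load, which is also polynomial. ∎

For fixed $t$, a fractional routing of minimum width can be computed in polynomial time, because the dual separation problem is a Steiner tree problem with at most $t$ terminals [6]. Theorem 3.4 then gives a routing whose width exceeds the optimum by at most a constant.

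## 4. Planar Multicommodity Flow Problems

Let $G$ be a simple plane graph with $N$ vertices, which we may assume connected. Cutting a plane graph open along a subtree with at least one edge replaces the subtree by a cycle that bounds a new face and covers each of its edges twice. The resulting plane graph maps to the original one. Cutting along a single vertex changes nothing.

**Lemma 4.1.** *If all regions are plane graphs with $O(N)$ vertices, we can pin with surcharge $O(p\log^5N)$ in each pool.*

**Proof.** Take a spanning tree of the region. A tree with at least two edges splits into two edge-disjoint subtrees, each with at most two thirds of the edges. Split recursively, and finally split each single edge into its two vertices. The hierarchy has depth $O(\log N)$, and subtrees of equal depth are edge-disjoint.

For each subtree $S'$ with parent $S$, form a frame by cutting the region open along $S'$. The rim is the resulting cycle or vertex, and $\Gamma$ consists of the rim and the edges of $S$ outside $S'$. Then $\sum_\tau\mu_\tau(e)=O(\log N)$ for every edge $e$.

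For a piece ending at $v$, choose a chain $S_0\supset S_1\supset\dots\supset\{v\}$ from the root of the hierarchy. Let $y_m$ be the first vertex of the piece in $S_m$. If $y_m\ne y_{m+1}$, the part between them meets $S_{m+1}$ only at its last vertex. It therefore lifts to a leg of the frame of $S_{m+1}$.

A piece thus has $O(\log N)$ legs, all in different frames. We may take $\eta_\tau=p\log^{3/2}N$ in Theorem 2.2. ∎

For pairs, the algorithm has three phases:

(1) Uncrossing.

(2) Separation.

(3) Pinning and recursion.

Graphs with at most two vertices need no rounding, so assume $N\ge3$.

*Uncrossing:* Let $M$ be the number of paths in use, counted separately for each pair, and put $q=M+N$. Replace each path of weight $x$ by $\lceil qx\rceil$ copies. Fix a root, and add a path $\sigma_v$ from the root to each vertex $v$. At most $q(f(e)+1)$ paths now contain $e$.

Thicken vertices to discs and edges to bands. Draw the paths as curves that run side by side in the bands, form chords in the discs, and end at distinct points on the boundaries of discs. Apply the following operations as long as possible, giving priority to the first.

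- If a curve visits a disc twice, shortcut it there.
- If two curves cross twice, exchange their arcs between two crossings, pull them apart at those points, and straighten the arcs within each disc.

Both operations preserve the ends of each curve, and neither increases a load. The first reduces the total length. The second preserves the length and reduces the number of crossings, including self-crossings. Indeed, straightening cannot add crossings, since arcs with interleaved ends must cross. Both quantities are polynomially bounded, so the process ends in polynomial time.

All paths are now simple, and any two curves cross at most once. Keep $q$ paths for each pair, each with weight $1/q$. This routing has load at most $f+1$.

Let $G_v$ be $G$ cut open along the final path $\sigma_v$. The two sides of its curve correspond to the two copies of its edges and inner vertices in $G_v$. Thus every subpath of a path in use either lifts to $G_v$, or splits at a vertex of $\sigma_v$ into two parts that lift to $G_v$.

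*Separation:* We need a variant of the Lipton–Tarjan lemma [12] in which the paths from the root need not form a tree.

**Lemma 4.2.** *There are vertices $u,v,w$ such that deleting the vertices of $\sigma_u,\sigma_v,\sigma_w$ leaves components of at most $N/2$ vertices.*

**Proof.** Extend $G$ to a triangulation. Suppose that, for every face $uvw$, deleting these three paths from the triangulation leaves a component $C_{uvw}$ with more than $N/2$ vertices. For every edge $uv$, deleting $\sigma_u$ and $\sigma_v$ then leaves a unique component $C_{uv}$ with more than $N/2$ vertices, and $C_{uv}\supseteq C_{uvw}$.

Add sets modulo two. The even subgraph $\sigma_u+\sigma_v+uv$ is the boundary of exactly two complementary sets of faces. One of these contains all faces incident with $C_{uv}$. Let $F_{uv}$ be the other.

For a face $\Phi=uvw$, the set $F_{uv}+F_{vw}+F_{wu}$ has the same boundary as $\Phi$. It omits the faces incident with $C_{uvw}$, and these differ from $\Phi$. Hence it equals $\{\Phi\}$. Sum this identity over all faces. Every $F_{uv}$ occurs twice, so the set of all faces is empty, a contradiction. ∎

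We find $u,v,w$ by trying each face of the triangulation. Let $Y$ be the vertex set of the three paths.

*Pinning and recursion:* Cut each path in use at its first and last vertices on $\sigma_u$, if it has any. The middle part consists of at most two pieces that lift to $G_u$ with both ends on the new face. Put them in a pool with region $G_u$. Treat the remaining parts in the same way with $\sigma_v$, and then with $\sigma_w$.

At most eight parts remain, and none has an interior vertex in $Y$. Split off their edges that meet $Y$, making each such edge the region of its own pool. Each other piece goes to the pool of the component of $G-Y$ containing it. Pin by Lemma 4.1.

The pools on single edges are already integral, and the pools on components are treated recursively. For the other three pools we use the following result.

**Theorem 4.3.** (Okamura and Seymour [14]; see also [17, Chapter 74]). *Let a plane graph have integer capacities, and let all terminals of a family of pairs lie on one face. Suppose that at each vertex the incident capacity plus the number of terminals is even. If a fractional routing respects the capacities, an integral one that does so can be found in polynomial time.*

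In each of these pools, round the loads up to integers. Correct the parities by adding one on a suitable subset of the edges of a spanning tree. Theorem 4.3 then finishes the pool at a cost of at most two per edge of its region.

**Theorem 4.4.** *Let nets of at most $t$ terminals in a simple planar graph with $N\ge2$ vertices have a fractional routing with load $f$. In polynomial time we can find an integral routing whose load at every edge $e$ is at most*

$$f(e)+O(t\log^6N). \tag{4.1}$$

**Proof.** Reduce to pairs as in section 3, using Lemma 4.1. This costs $O(t\log^5N)$. Then apply the procedure above.

In one call, each path has $O(1)$ pieces, and each edge is the image of $O(1)$ edges of regions. The call therefore adds $O(\log^5N)$ to each load. Calls of equal depth work in disjoint subgraphs, and the depth is $O(\log N)$ by Lemma 4.2. As before, the total load bounds the number of pairs throughout. ∎

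For fixed $t$, this improves on the error $O(\sqrt{W\log N})$ once $W$ exceeds a fixed power of $\log N$.

## 5. Pinning with Scaling

Suppose now that the capacities $c(e)$ may not be exceeded. Each net has a nonnegative profit and may be left unrouted. A *fractional packing* gives each net a distribution on its trees and on the empty option, with loads at most the capacities. We combine pinning with the scaling device of [16].

**Theorem 5.1.** *Let all nets have at most $t\ge2$ terminals. There is a bound $\Delta$, equal to $O(\sqrt t\log^5t)$ in $L_n$ and to $O(t\log^6N)$ in simple planar graphs, with the following property. If all capacities are at least $c>\Delta$, any fractional packing of profit $P$ can be converted in polynomial time into an integral packing of profit at least*

$$(1-\Delta/c)\,P. \tag{5.1}$$

**Proof.** Let $\Delta$ be the error bound of Theorem 3.4 or Theorem 4.4. Multiply the weights of all trees by $1-\Delta/c$, so that each load is at most $c(e)-\Delta$.

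In the initial reduction to pairs, give the empty option no pieces and the zero vector. Corollary 1.2 makes the selection without loss of profit. The rest of the procedure routes every selected net, and the total increase in each load is at most $\Delta$. ∎

For fixed $t$, the relative loss in the lattice is thus $O(1/c)$, where scaling with independent rounding guarantees $O(\sqrt{(\log n)/c})$.

The order $1/c$ cannot be improved in comparison with the fractional optimum. Give each edge of $L_2$ an odd capacity $c$, and place $c$ pairs of unit profit on each diagonal. Splitting each pair equally routes all of them fractionally. In an integral routing of all the pairs, some route of each diagonal is used at least $(c+1)/2$ times, and these two routes share an edge. Hence at most $2c-1$ pairs can be packed.

## 6. Conclusions

For nets of bounded size in the square lattice, the integral and fractional minimum widths differ by at most a constant. The example in section 5 shows that this constant cannot be zero. The constant given by our proof is very large, and we have not tried to reduce it or to determine the best dependence on $t$.

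Lemma 2.1 uses both planarity and the symmetry of distances, so our proofs do not cover directed channels or arrays with several layers. The constant bound also uses the supply of parallel lines in the lattice. These let us average each frame over many positions and give successive pinnings different places to pay. In a general planar graph we use a single spanning tree for each pool, and we leave open whether the error in Theorem 4.4 can be made constant for fixed $t$.
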